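\documentclass[10pt]{article}
\usepackage{geometry, hyperref}
\usepackage{amsmath, amsthm, amssymb, enumitem}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Norm}[1]{\left\lVert #1 \right\rVert_2}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Eye}{\mathrm{I}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{deff}[lemma]{Definition}
\newtheorem{hyp}{Hypothesis}
\numberwithin{equation}{section}

\title{Matrix inversion via Neural Networks designed with a single division:
sharp dependence on accuracy and conditioning}
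\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:}

\noindent
We construct Neural Networks that invert, with uniform error $\varepsilon$, all $n\times n$ matrices with singular values in $[1/\kappa,1]$. Let $\tau$ be any number above the matrix multiplication exponent $\omega$. For the GELU, $\erf$ and $\arctan$ activation functions, $O(n^\tau)$ weights and $O(\log n)$ layers suffice whatever $\varepsilon$ and $\kappa$ are, and no exponent below $\omega$ has this property. For $\tanh$, softplus, SiLU and the powers $\ReLU^r$ with $r\ge2$, among others, $O(n^\tau+n^2\log\log(\kappa/\varepsilon))$ weights suffice, and the second term is optimal for $\ReLU^r$. The bound of Romera and B\'arcena-Petisco for these activation functions is $O(n^{\log_27}(\log\kappa+\log\log(\kappa/\varepsilon)))$. We apply the result to Galerkin approximations of elliptic PDEs.

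\vspace{.5cm}
\noindent\textbf{Abbreviated title:} Neural Networks and inversion with one division.

\section{Introduction}

How large must a Neural Network be to solve a whole family of PDEs? After a Galerkin discretization, this question leads to the size of networks that approximate the map $A\mapsto A^{-1}$. The known constructions emulate an iterative method. Their size is therefore the cost of one matrix product multiplied by a number of iterations, which grows with the accuracy and with the condition number.

We show that this factor can be removed for most of the usual activation functions that are not piecewise linear. We write the inverse as a quotient $P(A)/Q(A)$, where the matrix $P(A)$ and the scalar $Q(A)$ are polynomials computed with $O(\log n)$ matrix products, and $Q$ is positive on the whole input set. Accuracy and conditioning then affect the size only through the reciprocal of one real number.

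\subsection{Our Contribution}

We improve the matrix inversion theorem of Romera and B\'arcena-Petisco \cite[Theorem 4.2]{RB}, with the same networks, the same count of weights and the same error norm. Below, $\tau>\omega$ is arbitrary and $\Lambda=\log_2\log_2(2\kappa/\varepsilon)$.

\begin{itemize}
\item \textbf{Activation functions.} The theorem in \cite{RB} is expressed through the size of a network for the product of two scalars. We treat the case in which it is strongest, when that size is bounded, under one additional hypothesis. This includes the example $\ReLU^2$ of \cite{RB} and the standard smooth activation functions. It does not include $\ReLU$, for which bounds like ours are impossible \cite{Yarotsky}.

\item \textbf{Upper bounds.} In this case, \cite{RB} gives $O(n^{\log_27}(\log\kappa+\Lambda))$ weights and $O((\log\kappa+\Lambda)\log n)$ layers.
\begin{itemize}
\item Theorem \ref{th:main}(i) gives $O(n^\tau+n^2\Lambda)$ weights and $O(\log n+\Lambda)$ layers for $\ReLU^r$ with $r\geq2$, the logistic function, $\tanh$, softplus, SiLU and ELU.
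\item Theorem \ref{th:main}(ii) gives $O(n^\tau)$ weights and $O(\log n)$ layers, independently of $\varepsilon$ and $\kappa$, for GELU, $\erf$, $\arctan$ and softsign.
\end{itemize}

\item \textbf{Lower bounds.} Theorem \ref{th:lower} shows that the term $n^2\Lambda$ is necessary for $\ReLU^r$, and it determines the leading coefficient as $\varepsilon\to0$ up to a factor $1+O(n^{-2})$. It also shows that $\omega$ is the exact exponent of accuracy-independent inversion for GELU, $\erf$ and $\arctan$.

\item \textbf{Input matrices.} The upper bounds hold on all matrices with singular values in $[1/\kappa,1]$. The lower bounds already hold on the smaller sets used in \cite{RB}.
\end{itemize}

\subsection{State of the art}

We first review the networks for matrix inversion, then the algorithms that we adapt, and finally the tools that we take from approximation theory.

\subsubsection{Neural Networks, Matrix Inversion and PDEs}

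Kutyniok, Petersen, Raslan and Schneider \cite{KPRS} emulated the Neumann series with $\ReLU$ networks of size cubic in $n$, up to logarithms, and applied them to parametric PDEs. For $\ReLU^2$ and fixed $\kappa$, Lei, Shi and Zeng \cite{LSZ} obtained $n^3$ times a power of $\log\log(1/\varepsilon)$. The closest work is \cite{RB}, which combines Strassen's algorithm with a product form of the Neumann sum for general activation functions. Networks for structured linear systems, built from sparse matrix-vector products, are studied in \cite{DMU}. The emulation of general circuits, with Newton's method for division, is studied in \cite{KBKCS}.

\subsubsection{Fast and Parallel Linear Algebra}

Strassen \cite{Strassen} proved $\omega\le\log_27$. The laser method gives $\omega<2.372$ \cite{ADVXXZ}, and the recent preprints \cite{OpenAI,Pass} give $\omega\le9/4$. Our proofs do not depend on any particular bound.

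Strassen also reduced inversion to multiplication by block elimination. That method has $n$ consecutive pivots, and every layer of an inversion network has at least $n^2$ weights (Lemma \ref{lm:width}), so its direct emulation costs at least $n^3$ weights. A parallel algorithm is thus needed. Csanky's algorithm \cite{Csanky} uses polynomially more operations than a matrix product, and the length of Newton's iteration \cite{PanReif} depends on $\kappa$ and $\varepsilon$.

Kaltofen and Pan \cite{KP}, building on Wiedemann \cite{Wiedemann}, avoid both problems by reducing a randomly preconditioned matrix to a Toeplitz matrix through a Krylov sequence. We follow their plan. However, a random choice that works for each input with high probability may fail somewhere on a continuum of inputs. We use instead one fixed graded diagonal preconditioner, and we bound the resulting denominator from below uniformly. The eigenvector estimate behind this bound is of the kind known for graded matrices \cite{DV}. We also use Krylov doubling \cite{KG}, displacement rank \cite{KKM}, and Newton's identities as in \cite{Csanky}.

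\subsubsection{Approximation Theory for Neural Networks}

It is classical that a nonzero second derivative of the activation function yields arbitrarily accurate products at a fixed size; see \cite{Pinkus,LTR}. Our first lower bound combines the counting of polynomial pieces, as in \cite{Telgarsky,Yarotsky}, with a standard use of the Borsuk--Ulam theorem. The second uses basic facts on o-minimal structures \cite{vdD} to pass from uniform approximation to the border rank of a second derivative.

\subsection{Outline}

Section \ref{sec:prel} contains the notation and the hypotheses. Section \ref{sec:mult} treats matrix multiplication. Section \ref{sec:inv} states the main results, and Section \ref{sec:pde} applies them to PDEs. Section \ref{sec:concl} lists the remaining questions. The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:prel}

\subsection{Linear Algebra}

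Logarithms are in base $2$ unless another base is shown. We write $|\cdot|$ for the Euclidean norm, $\Norm{\cdot}$ for the spectral norm, and $e_1,\dots,e_n$ for the canonical basis. Throughout, $n\ge2$ and $\kappa\geq2$. Our input set is the compact set
\[
\G_{n,\kappa}=\{A\in\R^{n\times n}\mid A\text{ is invertible},\ \Norm{A}\le1,\ \Norm{A^{-1}}\le\kappa\}.
\]
It contains the ball with center $\frac{\kappa+1}{2\kappa}\Eye_n$ and radius $\frac{\kappa-1}{2\kappa}$, which is
\[
\B_{n,\kappa}=\{A\in\R^{n\times n}\mid\Norm{\Eye_n-\alpha A}\le\delta\},
\qquad \delta=\frac{\kappa-1}{\kappa+1},\quad\alpha=1+\delta.
\]

\begin{remark}\label{rm:sets}
The inputs in \cite{RB} satisfy $\Norm{\Eye_n-\alpha A}\le\delta$ for given $\alpha\ne0$ and $\delta\in(0,1)$. For these, $\frac{\alpha}{1+\delta}A\in\G_{n,\kappa}$ with $\kappa=\max\{2,\frac{1+\delta}{1-\delta}\}$. Our upper bounds thus apply to them after rescaling the first and last layers and replacing $\varepsilon$ by $\min\{1,\varepsilon/|\alpha|\}$. More generally, every compact set of invertible matrices can be rescaled into some $\G_{n,\kappa}$.
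\end{remark}

We denote by $J$ the matrix that reverses the order of the coordinates, and by $Z$ the shift with $Ze_i=e_{i+1}$ for $i<n$ and $Ze_n=0$. The Krylov matrix of $T\in\R^{n\times n}$ and $v\in\R^n$ is
\[
\K(T,v)=(v\,|\,Tv\,|\cdots|\,T^{n-1}v).
\]

\subsection{Fast Algorithms for Square Matrices}

The \emph{rank} of a bilinear map is the least $s$ for which it has the form $\sum_{i=1}^s a_i(X)b_i(Y)w_i$, with linear forms $a_i,b_i$ and fixed vectors $w_i$. The exponent $\omega\geq2$ is the infimum of the $\tau$ such that the product of real $m\times m$ matrices has rank $O(m^\tau)$. We need the following classical fact.

\begin{lemma}\label{lm:bini}
If the product of $m\times m$ matrices is a limit of bilinear maps of rank at most $s$, then $s\ge m^\omega$.
\end{lemma}

This is Bini's theorem, combined with the equivalence of the topological and algebraic definitions of border rank over $\mathbb C$ and the equality of the exponents over $\R$ and $\mathbb C$; see \cite[Chapters 15 and 20]{BCS}.

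\subsection{Matrix Neural Networks}

We use the networks of \cite{RB}, identifying matrices with vectors.

\begin{deff}
Let $\varrho:\R\to\R$ be continuous. A $\varrho$-\emph{Matrix Neural Network} ($\varrho$-MNN) $\Phi$ is a sequence of $L(\Phi)$ layers. Each layer applies an affine map to the output of the preceding layer, and then applies either $\varrho$ or the identity to each coordinate, called a unit. The last layer uses only the identity. The composition of the layers is the realization $R(\Phi)$. The number of weights $M(\Phi)$ is the total number of nonzero coefficients of the affine maps, biases included.
\end{deff}

The next notion separates the algebra from the propagation of errors.

\begin{deff}
A continuous map $f$ on an open set $U\subset\R^d$ has \emph{cost} $(M,L)$ if, on each compact subset of $U$, it is a uniform limit of realizations of $\varrho$-MNNs with at most $M$ weights and exactly $L$ layers. It has \emph{finite cost} if this holds for some $(M,L)$.
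\end{deff}

\begin{lemma}\label{lm:calculus}
Let $f$ and $g$ have costs $(M,L)$ and $(M',L')$.
\begin{enumerate}[label=(\roman*)]
\item An affine map with at most $s$ nonzero coefficients has cost $(s,1)$.
\item If $f$ takes values in the domain of $g$, then $g\circ f$ has cost $(M+M',L+L')$.
\item If $L=L'$, then $(x,y)\mapsto(f(x),g(y))$ has cost $(M+M',L)$.
\item A locally uniform limit of maps of cost $(M,L)$ has cost $(M,L)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Items (i) and (iv) follow from the definition, and (iii) follows by placing networks side by side. For (ii), let $S$ be compact and let $S'$ be a compact neighborhood of $f(S)$ in the domain of $g$. Choose realizations $f_j\to f$ uniformly on $S$ and $g_j\to g$ uniformly on $S'$. Then $f_j(S)\subset S'$ for large $j$, and the uniform continuity of $g$ on $S'$ gives $g_j\circ f_j\to g\circ f$ uniformly on $S$. Since identity units are allowed, concatenation adds the numbers of weights and of layers.
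\end{proof}

In particular, carrying $k$ numbers through $L$ layers takes $kL$ weights. Also, an expression built from maps of finite cost and affine maps has a cost that can be chosen independently of the values of the affine coefficients.

We will assume the first of the following hypotheses and one of the other two. The first is Hypothesis 1 of \cite{RB} with product networks of bounded size.

\begin{hyp}\label{hyp:prod}
The map $(x,y)\mapsto xy$ on $\R^2$ has finite cost.
\end{hyp}

\begin{hyp}\label{hyp:switch}
Some function $\sigma:\R\to\R$ of finite cost tends to $0$ at $-\infty$ and to $1$ at $+\infty$.
\end{hyp}

\begin{hyp}\label{hyp:div}
The map $x\mapsto1/x$ on $(0,\infty)$ has finite cost.
\end{hyp}

\begin{proposition}\label{prop:examples}
Hypotheses \ref{hyp:prod} and \ref{hyp:switch} hold for $\ReLU^r$ with integer $r\ge2$, the logistic function, $\tanh$, softplus $\ln(1+e^x)$, SiLU $x/(1+e^{-x})$, and ELU. Hypotheses \ref{hyp:prod} and \ref{hyp:div} hold for $\arctan$, softsign $x/(1+|x|)$, $\erf$, and GELU $xF(x)$, where $F$ is the standard normal distribution function.
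\end{proposition}

\begin{proof}
Each of these functions is $C^2$ near a point $a$ with $\varrho''(a)\neq0$. Hence
\[
\frac{\varrho(a+hx)+\varrho(a-hx)-2\varrho(a)}{h^2\varrho''(a)}\longrightarrow x^2\qquad(h\to0)
\]
locally uniformly. Polarization gives Hypothesis \ref{hyp:prod}.

Put $\Delta f(x)=f(x+1)-f(x)$. The function $\Delta^k\varrho$ has distinct finite limits at $\pm\infty$, with $k=0$ for the logistic function and $\tanh$, $k=1$ for softplus, SiLU and ELU, and $k=r$ for $\ReLU^r$. An affine normalization gives Hypothesis \ref{hyp:switch}.

For Hypothesis \ref{hyp:div}, it suffices to find $g$ of finite cost with $yg(y)\to1$ as $y\to+\infty$. Indeed, then $\lambda g(\lambda x)\to1/x$ locally uniformly on $(0,\infty)$ as $\lambda\to\infty$. We take $g=\pi/2-\varrho$ for $\arctan$ and $g=1-\varrho$ for softsign. For the other two functions, recall that
\[
\sqrt{2\pi}\,e^{y^2/2}F(-y)=y^{-1}-y^{-3}+O(y^{-5})\qquad(y\to+\infty).
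\]
Let $f=F$ for $\erf$ and $f=\varrho$ for GELU. In both cases $f$ has finite cost, and the expansion shows that $f(-b+x/b)/f(-b)\to e^x$ locally uniformly as $b\to+\infty$. So the exponential has finite cost, and we may take, respectively,
\[
g(y)=\sqrt{2\pi}\,e^{y^2/2}F(-y)
\qquad\text{and}\qquad
g(y)=y\left(1+\sqrt{2\pi}\,e^{y^2/2}\varrho(-y)\right).\qedhere
\]
\end{proof}

\section{Matrix Multiplication Approximation}\label{sec:mult}

We use the usual recursive algorithm, with large blocks and a bounded number of levels so that the depth is bounded. A similar device was used for threshold circuits in \cite{PPJA}.

\begin{proposition}\label{prop:mult}
Suppose that Hypothesis \ref{hyp:prod} holds and let $\tau>\omega$. There are $C$ and $L_0$, depending only on $\varrho$ and $\tau$, such that the product of $n\times n$ matrices has cost $(Cn^\tau,L_0)$.
\end{proposition}

Appendix \ref{app:mult} contains the proof. The following notion lets us apply this result repeatedly.

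\begin{deff}
A \emph{short program} is a sequence of $O(\log n)$ instructions acting on $O(1)$ registers. Each register holds an $n\times n$ matrix, with vectors and scalars padded by zeros. An instruction writes into a register either the product of two registers or an affine function of the registers with $O(n^2)$ nonzero coefficients. The implied constants are absolute.
\end{deff}

Transposing, adding, and loading a constant matrix are examples of affine instructions.

\begin{corollary}\label{cor:short}
Suppose that Hypothesis \ref{hyp:prod} holds and let $\tau>\omega$. A map computed by a short program has cost $(M,L)$ with $M=O(n^\tau)$ and $L=O(\log n)$, independently of the values of the coefficients in the program.
\end{corollary}

\begin{proof}
Fix $\tau'\in(\omega,\tau)$. One instruction, together with the transport of the other registers, takes $O(n^{\tau'})$ weights and $O(1)$ layers. We conclude by Lemma \ref{lm:calculus}, since $n^{\tau'}\log n=O(n^\tau)$.
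\end{proof}

\section{Matrix Inversion Approximation}\label{sec:inv}

We begin with the identity that replaces the Neumann series. Let
\[
t=\frac1{8\kappa},\qquad D=\diag(t,t^2,\dots,t^n),\qquad u=(1,\dots,1)^T,
\]
and associate with $A$ the matrices
\begin{equation}\label{eq:BVH}
B=DA^TAD,\qquad V=\K(B,u),\qquad H=V^TBV.
\end{equation}
If $H$ is invertible, then so are $V$, $B$ and $A$, and $B^{-1}=VH^{-1}V^T$. Therefore
\begin{equation}\label{eq:identity}
A^{-1}=DVH^{-1}V^TDA^T.
\end{equation}
The entries $H_{i,j}=u^TB^{i+j-1}u$ depend only on $i+j$, which makes $H$ easier to invert than $A$. The role of $D$ is to make $H$ invertible for every $A\in\G_{n,\kappa}$, even when $A$ has repeated singular values.

\begin{proposition}\label{prop:onediv}
There is a short program computing polynomial maps $P:\R^{n\times n}\to\R^{n\times n}$ and $Q:\R^{n\times n}\to\R$ such that
\[
P(A)=Q(A)A^{-1}\qquad\text{and}\qquad(8\kappa)^{-8n^3}\le Q(A)\le1
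\]
for all $A\in\G_{n,\kappa}$. The program depends on $\kappa$ only through the values of its coefficients.
\end{proposition}

This is proved in Appendix \ref{app:onediv}. We can now state the main result.

\begin{theorem}\label{th:main}
Suppose that Hypothesis \ref{hyp:prod} holds, together with Hypothesis \ref{hyp:switch} or Hypothesis \ref{hyp:div}. Let $\tau>\omega$, $n\geq2$, $\kappa\geq2$ and $\varepsilon\in(0,1]$, and put
\[
\Lambda=\log\log\frac{2\kappa}{\varepsilon}.
\]
There is a $\varrho$-MNN $\Phi$ such that
\begin{equation}\label{eq:error}
\Norm{A^{-1}-R(\Phi)(A)}\le\varepsilon
\end{equation}
for all $A\in\G_{n,\kappa}$, with the following bounds, where $C$ depends only on $\varrho$ and $\tau$.
\begin{enumerate}[label=(\roman*)]
\item Under Hypothesis \ref{hyp:switch},
\[
M(\Phi)\le C\left(n^\tau+n^2\Lambda\right),\qquad L(\Phi)\le C(\log n+\Lambda).
\]
\item Under Hypothesis \ref{hyp:div},
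\[
M(\Phi)\le Cn^\tau,\qquad L(\Phi)\le C\log n.
\]
\end{enumerate}
\end{theorem}

We prove it in Appendix \ref{app:main}. By Proposition \ref{prop:onediv}, only $1/Q(A)$ remains to be computed. Newton's method alone could need about $n^3\log\kappa$ steps for this. In (i) we precede it by a continuous binary search for the order of magnitude of $Q(A)$, which takes $O(\log n+\log\log\kappa)$ steps.

\begin{remark}
On $\B_{n,\kappa}$, the number of squaring stages in \cite[Theorem 4.2]{RB} is $N=\log\kappa+\Lambda+O(1)$. Under Hypothesis \ref{hyp:prod}, the bounds compare as follows, up to constants.
\begin{center}
\begin{tabular}{l|l|l}
 & weights & layers\\ \hline
\cite[Theorem 4.2]{RB} & $n^{\log7}(\log\kappa+\Lambda)$ & $(\log\kappa+\Lambda)\log n$\\
Theorem \ref{th:main}(i) & $n^\tau+n^2\Lambda$ & $\log n+\Lambda$\\
Theorem \ref{th:main}(ii) & $n^\tau$ & $\log n$
\end{tabular}
\end{center}
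Inserting a faster product into \cite{RB}, or into Newton's iteration, would give $n^\tau(\log\kappa+\Lambda)$ weights. Theorem \ref{th:main} improves on this bound too, whatever the value of $\omega$. For example, with $\omega\le9/4$ and any $\eta>0$, part (i) gives $O(n^{9/4+\eta})$ weights in the whole range $\kappa/\varepsilon\le2^{2^{n^{1/4}}}$.
\end{remark}

We turn to optimality. Let $M^*_\varrho(n,\kappa,\varepsilon)$ be the least number of weights of a $\varrho$-MNN satisfying \eqref{eq:error} for all $A\in\B_{n,\kappa}$.

\begin{theorem}\label{th:lower}
Let $n\geq2$ and $\kappa\geq2$.
\begin{enumerate}[label=(\roman*)]
\item Let $\varrho=\ReLU^r$ with integer $r\ge2$. There are $c_r,C_r>0$, depending only on $r$, such that
\begin{equation}\label{eq:lowerr}
M^*_\varrho(n,\kappa,\varepsilon)\ge c_r\,n^2\max\{1,\ \Lambda-1-\log\log n\}
\end{equation}
for all $\varepsilon\in(0,1/4)$, and
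\begin{equation}\label{eq:constant}
n^2\le\liminf_{\varepsilon\to0}\frac{M^*_\varrho(n,\kappa,\varepsilon)}{\log_r\log(1/\varepsilon)}
\le\limsup_{\varepsilon\to0}\frac{M^*_\varrho(n,\kappa,\varepsilon)}{\log_r\log(1/\varepsilon)}\le n^2+C_r.
\end{equation}
\item Let $\varrho\in C^2(\R)$ be definable in an o-minimal expansion of the real field. Then, for all sufficiently small $\varepsilon>0$,
\[
M^*_\varrho(n,\kappa,\varepsilon)\ge\lfloor n/2\rfloor^\omega.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:lower}. For $\ReLU^r$, the two theorems give $M_\varrho^*=\Theta(n^2\Lambda)$ whenever $\Lambda\ge n^{\tau-2}$. The functions GELU, $\erf$ and $\arctan$ are Pfaffian on $\R$, hence definable in an o-minimal structure by Wilkie's theorem \cite{Wilkie}. For them we obtain the exact exponent.

\begin{corollary}
Let $\varrho$ be GELU, $\erf$ or $\arctan$, and let $\tau>\omega$. There is $C$ such that, for all $n\geq2$ and $\kappa\geq2$,
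\[
\lfloor n/2\rfloor^\omega\le\sup_{\varepsilon>0}M^*_\varrho(n,\kappa,\varepsilon)\le Cn^\tau.
\]
\end{corollary}

\begin{remark}
As in \cite{RB}, we count nonzero real weights and evaluate the networks exactly. The magnitudes of our weights depend on $n$, $\kappa$ and $\varepsilon$ and can be very large. The results concern expressivity and make no claim about floating point stability.
\end{remark}

\section{Applications to elliptic parametric PDEs}\label{sec:pde}

Let $\mathcal H$ be a real Hilbert space and $\mathcal Y$ a set of parameters. For $y\in\mathcal Y$, we seek $u_y\in\mathcal H$ with $b_y(u_y,v)=f_y(v)$ for all $v\in\mathcal H$. We assume that the bilinear forms $b_y$ and the linear forms $f_y$ satisfy
\[
|b_y(w,v)|\le C_{\rm cont}\|w\|_{\mathcal H}\|v\|_{\mathcal H},\qquad
b_y(v,v)\ge C_{\rm coer}\|v\|_{\mathcal H}^2,\qquad
|f_y(v)|\le C_f\|v\|_{\mathcal H},
\]
with positive constants independent of $y$. Symmetry is not required. Given orthonormal $\varphi_1,\dots,\varphi_n\in\mathcal H$, put $B_y=(b_y(\varphi_j,\varphi_i))_{i,j}$ and $F_y=(f_y(\varphi_i))_i$. The Galerkin solution $u_{y,n}$ has coefficient vector $B_y^{-1}F_y$.

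\begin{corollary}
Let $\kappa=\max\{2,C_{\rm cont}/C_{\rm coer}\}$. Under the assumptions of either part of Theorem \ref{th:main}, there is a $\varrho$-MNN $\Psi$ satisfying the size bounds of that part, with a larger $C$, such that
\[
\sup_{y\in\mathcal Y}\Big\|u_{y,n}-\sum_{i=1}^n\big[R(\Psi)(B_y|F_y)\big]_i\,\varphi_i\Big\|_{\mathcal H}\le\frac{2C_f}{C_{\rm cont}}\,\varepsilon.
\]
\end{corollary}

\begin{proof}
The assumptions give $B_y/C_{\rm cont}\in\G_{n,\kappa}$ and $|F_y|\le C_f$. With $\Phi$ from Theorem \ref{th:main}, the vector $R(\Phi)(B_y/C_{\rm cont})\,F_y/C_{\rm cont}$ is within $\varepsilon C_f/C_{\rm cont}$ of $B_y^{-1}F_y$. Carrying $F_y$ takes $nL(\Phi)$ weights. Both factors are bounded, so their product can be approximated to the same accuracy with $O(n^2)$ weights and $O(1)$ layers.
\end{proof}

Thus, for GELU, the size of the network that solves the Galerkin systems depends neither on the accuracy of the solve nor on the contrast $C_{\rm cont}/C_{\rm coer}$.

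\section{Conclusions}\label{sec:concl}

Reducing inversion to one scalar division separates the cost of the matrix products from the cost of accuracy and conditioning. The latter vanishes for GELU, $\erf$ and $\arctan$, where the exponent is exactly $\omega$. It is doubly logarithmic, and unavoidable, for $\ReLU^r$ with $r\ge2$.

Two questions remain. We have not determined whether the term $n^2\Lambda$ can be removed for $\tanh$ or softplus. Also, the proof of Theorem \ref{th:lower}(ii) gives no explicit threshold for $\varepsilon$, so it does not exclude fewer than $n^\omega$ weights at moderate accuracy.

\appendix

\section{Proof of Proposition \ref{prop:mult}}\label{app:mult}

\begin{proof}
Choose $\tau'>\omega$ and $k\in\N$ with $\tau'+2/k\le\tau$. Let $b=\lceil n^{1/k}\rceil\le2n^{1/k}$, and let $s$ be the rank of the product of $b\times b$ matrices. Then $b^2\le s=O(b^{\tau'})$. A decomposition of rank $s$ remains valid when the entries are replaced by square blocks. We pad the inputs to order $b^k$ and apply the decomposition recursively.

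For $i=1,\dots,k$, one linear layer passes from $s^{i-1}$ pairs of matrices of order $b^{k-i+1}$ to $s^i$ pairs of order $b^{k-i}$. Each new entry combines at most $b^2$ old entries, so this layer has at most $2s^ib^{2(k-i)}b^2\le2s^kb^2$ weights. We then compute the $s^k$ scalar products in parallel, with $O(s^k)$ weights and $O(1)$ layers.

For $i=k,\dots,1$, one linear layer recovers $s^{i-1}$ products of order $b^{k-i+1}$. Each entry combines at most $s$ old entries, so this layer has at most $s^ib^{2(k-i+1)}\le s^kb^2$ weights. Finally, we discard the padding. The number of layers is independent of $n$, and the number of weights is $O(s^kb^2)=O(n^{\tau'+2/k})=O(n^\tau)$.
\end{proof}

\section{Proof of Proposition \ref{prop:onediv}}\label{app:onediv}

We first bound the denominator uniformly.

\begin{lemma}\label{lm:det}
For every $A\in\G_{n,\kappa}$, the matrix $H$ in \eqref{eq:BVH} satisfies $t^{4n^3}\le\det H\le1$.
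\end{lemma}

\begin{proof}
\textbf{Step 1:} Eigenvalues of $B$.
As quadratic forms, $\kappa^{-2}D^2\le B\le D^2$. By the min-max principle, the eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ of $B$ satisfy
\begin{equation}\label{eq:eig}
\kappa^{-2}t^{2i}\le\lambda_i\le t^{2i}.
\end{equation}
Since $\kappa^{-2}=64t^2$, for $i<j$ we get
\begin{equation}\label{eq:gap}
\lambda_i-\lambda_j\ge63\,t^{2i+2}\ge t^{2n}.
\end{equation}

\textbf{Step 2:} Eigenvectors of $B$.
Let $v$ be a unit eigenvector for $\lambda_i$, so that $|ADv|=\sqrt{\lambda_i}$. For every $j$,
\[
t^j|v_j|\le|Dv|\le\kappa\sqrt{\lambda_i}
\qquad\text{and}\qquad
\lambda_i|v_j|=t^j\,|(A^TADv)_j|\le t^j\sqrt{\lambda_i}.
\]
We use the first estimate for $j<i$ and the second for $j>i$. With \eqref{eq:eig}, both give $|v_j|\le\kappa t^{|i-j|}$. Hence
\[
\sum_{j\ne i}|v_j|\le\frac{2\kappa t}{1-t}\le\frac13.
\]
As $\sum_j|v_j|\ge|v|=1$, we have $|v_i|\ge2/3$, and therefore
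\begin{equation}\label{eq:overlap}
|u^Tv|\ge\frac13\geq t.
\end{equation}

\textbf{Step 3:} The determinant.
Let $O$ be an orthogonal matrix whose columns $v^{(1)},\dots,v^{(n)}$ are eigenvectors for $\lambda_1,\dots,\lambda_n$. Then $(O^TV)_{i,j}=(u^Tv^{(i)})\lambda_i^{j-1}$. The Vandermonde formula, \eqref{eq:gap} and \eqref{eq:overlap} give
\[
|\det V|=\prod_i|u^Tv^{(i)}|\prod_{i<j}(\lambda_i-\lambda_j)\ge t^{\,n+n^2(n-1)}\ge t^{n^3}.
\]
Moreover, $\det B\ge\prod_it^{2i+2}=t^{n^2+3n}\ge t^{2n^3}$. Thus $\det H=(\det V)^2\det B\ge t^{4n^3}$.

Finally, $H$ is positive definite, and $0\le B\le\Eye_n$ implies $H_{i,i}=u^TB^{2i-1}u\le u^TBu\le|Du|^2\le1$. Hadamard's inequality gives $\det H\le1$.
\end{proof}

Next, we invert a Toeplitz matrix up to a scalar factor, without divisions.

\begin{lemma}\label{lm:toeplitz}
The map $(T,v)\mapsto\K(T,v)$ is computed by a short program. There is also a short program that returns $(\det T)^2$ and $(\det T)^2\,T^{-1}$ whenever its input $T$ is an invertible Toeplitz matrix.
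\end{lemma}

\begin{proof}
Put $\ell=\lceil\log n\rceil$. The proof has five steps.

\textbf{Step 1:} Krylov matrices.
Start from $(S,Y)=(T,ve_1^T)$ and perform
\[
(S,Y)\longmapsto\left(S^2,\ Y+SY(Z^T)^{2^j}\right),\qquad j=0,\dots,\ell-1.
\]
Before step $j$ we have $S=T^{2^j}$, and the columns of $Y$ are $v,\dots,T^{2^j-1}v$ followed by zeros. The final value of $Y$ is $\K(T,v)$.

\textbf{Step 2:} Recovering a matrix from its displacement.
Write $\nabla Y=ZY-YZ$. Since $ZZ^T=\Eye_n-e_1e_1^T$, we have $Y-ZYZ^T=Ye_1e_1^T-(\nabla Y)Z^T$. Telescoping, with $Z^n=0$, gives
\begin{equation}\label{eq:recover}
Y=\sum_{k=0}^{n-1}Z^k\left(Ye_1e_1^T-(\nabla Y)Z^T\right)(Z^T)^k.
\end{equation}
This sum is obtained from its first term by the $\ell$ affine instructions $S\mapsto S+Z^{2^j}S(Z^T)^{2^j}$, each with at most $2n^2$ coefficients. So a short program recovers $Y$ from $Ye_1$ and $\nabla Y$. Since $\sum_{k=0}^{n-1}(Z^T)^kZ^k=\diag(n,\dots,1)$, taking traces in \eqref{eq:recover} also gives
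\begin{equation}\label{eq:trace}
\tr Y=nY_{1,1}-\tr(\Gamma\,\nabla Y),\qquad\Gamma=Z^T\diag(n,n-1,\dots,1).
\end{equation}

\textbf{Step 3:} Traces of the powers of $T$.
We have $(\nabla T)_{i,j}=T_{i-1,j}-T_{i,j+1}$, where entries out of range are zero. As $T$ is Toeplitz,
\[
\nabla T=e_1g^T+he_n^T,\qquad g_j=-T_{1,j+1},\quad h_i=T_{i-1,n}.
\]
By Step 1, a short program computes
\[
G=\K(T^T,g)^T\,\Gamma\,\K(T,e_1)+\K(T^T,e_n)^T\,\Gamma\,\K(T,h),
\]
whose entries are $G_{i,j}=\tr(\Gamma\,T^{j-1}(\nabla T)T^{i-1})$. For $1\le k\le n$, the Leibniz rule gives $\nabla(T^k)=\sum_{i+j=k+1}T^{j-1}(\nabla T)T^{i-1}$, with $i,j\ge1$. Hence \eqref{eq:trace} yields
\[
s_k:=\tr T^k=n\,\big(T\K(T,e_1)\big)_{1,k}-\sum_{i+j=k+1}G_{i,j}.
\]
Thus one more product and one affine instruction give all of $s_1,\dots,s_n$.

\textbf{Step 4:} The characteristic polynomial.
Write $\det(x\Eye_n-T)=\sum_{k=0}^nc_kx^{n-k}$, with $c_0=1$. Newton's identities read
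\[
kc_k+\sum_{j=1}^{k-1}s_{k-j}c_j+s_k=0,\qquad k=1,\dots,n.
\]
That is, $c=(c_1,\dots,c_n)^T$ solves $c=Ec+f$, where $f_k=-s_k/k$, $E_{k,j}=-s_{k-j}/k$ for $j<k$, and $E_{k,j}=0$ otherwise. Both $E$ and $f$ are given by affine instructions. Since $E^n=0$, the product form of the Neumann sum used in \cite{RB} is exact here:
\[
c=\prod_{j=0}^{\ell-1}\left(\Eye_n+E^{2^j}\right)f.
\]
Repeated squaring evaluates it by a short program. In particular, we obtain $c_n^2=(\det T)^2$.

\textbf{Step 5:} The inverse.
By the Cayley--Hamilton theorem, $W=\sum_{k=0}^{n-1}c_kT^{n-1-k}$ equals $-c_nT^{-1}$. With $d=(c_{n-1},\dots,c_0)^T$, every vector $v$ satisfies $Wv=\K(T,v)d$ and $W^Tv=\K(T^T,v)d$. So the four Krylov matrices of Step 3 give $We_1$, $Wh$, $W^Tg$ and $W^Te_n$.

Let $X=c_n^2T^{-1}$. From $\nabla(T^{-1})=-T^{-1}(\nabla T)T^{-1}$ we get
\[
Xe_1=-c_nWe_1,\qquad\nabla X=-(We_1)(W^Tg)^T-(Wh)(W^Te_n)^T.
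\]
Step 2 now recovers $X$. We have concatenated a bounded number of short programs, so the result is a short program.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:onediv}]
By Lemma \ref{lm:toeplitz}, a short program computes $B$, $V$, $H$ and $T=HJ$. The matrix $T$ is Toeplitz, because $T_{i,j}=u^TB^{n+i-j}u$. Let $Q(A)$ and $X$ be the outputs of the second program of Lemma \ref{lm:toeplitz} on $T$, and put
\[
P(A)=DVJXV^TDA^T.
\]
No instruction divides, so $P$ and $Q$ are polynomials on all of $\R^{n\times n}$. The parameter $\kappa$ enters only through $D$. For $A\in\G_{n,\kappa}$, Lemma \ref{lm:det} shows that $T$ is invertible and that $Q(A)=(\det H)^2\in[t^{8n^3},1]$. Since $JX=Q(A)H^{-1}$, identity \eqref{eq:identity} gives $P(A)=Q(A)A^{-1}$.
\end{proof}

\section{Proof of Theorem \ref{th:main}}\label{app:main}

We need a reciprocal whose cost is doubly logarithmic in the range as well as in the accuracy.

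\begin{lemma}\label{lm:reciprocal}
Suppose that Hypotheses \ref{hyp:prod} and \ref{hyp:switch} hold. Let $K\ge4$ and $\eta\in(0,1]$. There is $\phi:\R\to\R$ of cost $(M,L)$, with $M,L\le C\log\log(K/\eta)$ and $C$ depending only on $\varrho$, such that
\[
|1-q\phi(q)|\le\eta\qquad\text{for all }q\in[1/K,1].
\]
\end{lemma}

\begin{proof}
As in Goldschmidt's division method, we start from $(x,y)=(q,1)$ and apply steps of the form
\begin{equation}\label{eq:step}
(x,y)\longmapsto(x\mu(x),\,y\mu(x)).
\end{equation}
Every such step preserves the relation $x=qy$. It thus suffices to bring $x$ within $\eta$ of $1$ and to let $\phi(q)$ be the final value of $y$.

\textbf{Step 1:} Halving the order of magnitude.
Let $\beta=\sup\sigma^2\in[1,\infty)$. Given $a\in(0,1]$, choose $\lambda$ so large that $s_a(x)=\sigma(\lambda(3a/2-x))^2$ satisfies $s_a(x)\ge1/2$ for $x\le a$ and $s_a(x)\le a$ for $x\ge2a$. Put
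\[
\mu_a(x)=\frac12+\frac{s_a(x)}{4\beta a}.
\]
The cost of \eqref{eq:step} with $\mu=\mu_a$ is independent of $a$ and $\lambda$. We claim that
\begin{equation}\label{eq:range}
x\in[a^2,1]\quad\Longrightarrow\quad x\mu_a(x)\in\left[\frac a{8\beta},1\right].
\end{equation}
Indeed, $xs_a(x)\le2\beta a$ both when $x\le2a$ and when $2a\le x\le1$, which gives the upper bound. If $x\ge a$, then $x\mu_a(x)\ge a/2$. If $a^2\le x\le a$, then $x\mu_a(x)\ge a^2/(8\beta a)$. This proves \eqref{eq:range}.

\textbf{Step 2:} Reaching a fixed interval.
Let $\gamma=(8\beta)^{-2}$ and $l_j=\gamma K^{-2^{-j}}$. Initially $x\in[l_0,1]$. By \eqref{eq:range}, the step with $a=\sqrt{l_j}$ sends $[l_j,1]$ into $[l_{j+1},1]$. After $\lceil\log\log K\rceil$ steps we have $x\in[\gamma/2,1]$.

\textbf{Step 3:} Quadratic convergence.
We now take $\mu(x)=2-x$, so that $1-x\mu(x)=(1-x)^2$. After $i$ such steps, $0\le1-x\le(1-\gamma/2)^{2^i}$. This is at most $\eta$ for some $i=O(\log\log(4/\eta))$. Each step has bounded cost, and Lemma \ref{lm:calculus} concludes the proof.
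\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
By Proposition \ref{prop:onediv} and Corollary \ref{cor:short}, the map $A\mapsto(P(A),Q(A))$ has a cost of $O(n^\tau)$ weights and $O(\log n)$ layers, uniformly in $\kappa$. Multiplying a matrix by a variable scalar costs $O(n^2)$ weights and $O(1)$ layers.

For (ii), consider $A\mapsto P(A)/Q(A)$ on the open set $\{Q>0\}\supset\G_{n,\kappa}$. We apply Hypothesis \ref{hyp:div} to $Q(A)$ while carrying $P(A)$, and then multiply. By Lemma \ref{lm:calculus}, this map has a cost of $O(n^\tau)$ weights and $O(\log n)$ layers. It equals $A^{-1}$ on the compact set $\G_{n,\kappa}$, so the definition of cost provides $\Phi$.

For (i), take $\phi$ from Lemma \ref{lm:reciprocal} with $K=(8\kappa)^{8n^3}$ and $\eta=\varepsilon/(2\kappa)$. Since $\log(K/\eta)\le17n^3\log(2\kappa/\varepsilon)$, its cost is $O(\log n+\Lambda)$ in weights and in layers. Carrying $P(A)$ through these layers takes $O(n^2(\log n+\Lambda))$ weights. As $\tau>2$, the map $A\mapsto\phi(Q(A))P(A)$ has a cost of $O(n^\tau+n^2\Lambda)$ weights and $O(\log n+\Lambda)$ layers. For $A\in\G_{n,\kappa}$,
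\[
\Norm{A^{-1}-\phi(Q(A))P(A)}=|1-Q(A)\phi(Q(A))|\,\Norm{A^{-1}}\le\eta\kappa=\frac\varepsilon2.
\]
We choose $\Phi$ to approximate this map within $\varepsilon/2$ on $\G_{n,\kappa}$.
\end{proof}

\section{Proof of Theorem \ref{th:lower}}\label{app:lower}

For part (i), we first show that each layer needs at least as many weights as the matrix has entries.

\begin{lemma}\label{lm:width}
If a $\varrho$-MNN $\Phi$ satisfies \eqref{eq:error} on $\B_{n,\kappa}$ with $\varepsilon<1/4$, then every layer has at least $n^2$ weights. In particular, $M(\Phi)\ge n^2L(\Phi)$.
\end{lemma}

\begin{proof}
Otherwise, the linear part of some layer has rank less than $n^2$, so $R(\Phi)$ factors through a continuous map into $\R^{n^2-1}$. Let $A_c$ be the center of $\B_{n,\kappa}$, whose radius is at least $1/4$. By the Borsuk--Ulam theorem, there is $X$ with $\Norm X=1/4$ such that $R(\Phi)$ takes the same value at $A_+=A_c+X$ and $A_-=A_c-X$. Since $\Norm{A_\pm}\le1$,
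\[
\frac12=\Norm{A_+-A_-}=\Norm{A_+(A_-^{-1}-A_+^{-1})A_-}\le2\varepsilon,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}(i)]
Let $\Phi$ satisfy \eqref{eq:error} on $\B_{n,\kappa}$ with $\varepsilon<1/4$, and write $M=M(\Phi)$ and $L=L(\Phi)$.

\textbf{Step 1:} Restriction to a segment.
For $s\in[1,2]$, the matrix $(s/\kappa)\Eye_n$ belongs to $\B_{n,\kappa}$. Hence
\[
g(s)=\kappa^{-1}\big[R(\Phi)((s/\kappa)\Eye_n)\big]_{1,1}
\]
satisfies $|g(s)-1/s|\le\varepsilon/\kappa$. By induction, the arguments of the units in layer $j$ are piecewise polynomials in $s$ of degree at most $r^{j-1}$, on a common partition. At most $M$ of them are nonzero. Their sign changes therefore split each interval into at most $1+Mr^{j-1}\le2Mr^L$ intervals. Thus $g$ has at most $p=(2Mr^L)^L$ polynomial pieces, each of degree less than $k=r^L$.

\textbf{Step 2:} The lower bounds.
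Some piece contains an interval $[s,s+1/p]$. On it, the $k$-th finite difference of $g$ with step $h=1/(kp)$ vanishes. Comparing with the same difference of $1/s$, and using $k!\ge(k/e)^k$, we obtain
\[
2^k\frac\varepsilon\kappa\ge\frac{k!\,h^k}{s(s+h)\cdots(s+kh)}\ge\frac{1}{2^{k+1}(ep)^k}.
\]
Hence $\kappa/\varepsilon\le(22p)^k$, so that
\[
\log(\kappa/\varepsilon)\le r^L\left(5+L\log(2M)+L^2\log r\right).
\]
Put $x=M/n^2$. Lemma \ref{lm:width} gives $1\le L\le x$, and $\log M\le x+2\log n$. Therefore
\[
\log(\kappa/\varepsilon)\le Cx^3r^x\log n,
\]
with $C$ depending only on $r$. Taking logarithms, and using $\log\log(\kappa/\varepsilon)\ge\Lambda-1$ and $x\ge1$, gives \eqref{eq:lowerr}. Taking logarithms in base $r$ and letting $\varepsilon\to0$ gives the first inequality in \eqref{eq:constant}.

\textbf{Step 3:} The upper bound in \eqref{eq:constant}.
Take $\phi$ from Lemma \ref{lm:reciprocal} with $K=(8\kappa)^{8n^3}$ and $\eta=1/2$. At a cost independent of $\varepsilon$, we compute $P(A)$, $y=\phi(Q(A))$ and $z=1-Q(A)y$, with $|z|\le1/2$. We then iterate
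\[
(z,y)\longmapsto\left(z^r,\ y(1+z+\dots+z^{r-1})\right),
\]
which preserves the relation $z=1-Q(A)y$. After $m=\lceil\log_r\log(2\kappa/\varepsilon)\rceil$ steps, $|z|\le\varepsilon/(2\kappa)$, so $yP(A)$ is within $\varepsilon/2$ of $A^{-1}$.

Every polynomial of degree at most $r$ is a linear combination of $r$-th powers of affine functions, and $w^r=\varrho(w)+(-1)^r\varrho(-w)$. So one step is realized exactly by one hidden layer whose width depends only on $r$. After merging consecutive affine maps, the $m$ steps take $m+1$ layers with at most $C_r$ weights each. Carrying $P(A)$ adds $n^2$ weights per layer, and the cost of the final product is independent of $\varepsilon$. By Lemma \ref{lm:calculus}, $M^*_\varrho\le(n^2+C_r)m+C(n,\kappa,r)$, as required.
\end{proof}

For part (ii), ``definable'' refers to the given o-minimal structure, with real parameters. We use two standard facts \cite[Chapters 3 and 6]{vdD}. A definable family of nonempty sets has a definable choice function. A definable function $(0,1)\to\R$ has a limit in $[-\infty,\infty]$ at $0$. Recall also that a set is \emph{comeagre} if its complement is a countable union of nowhere dense sets.

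\begin{lemma}\label{lm:derivative}
Let $U\subset\R^d$ be open and let $h:(0,1)\times U\to\R$ be definable, with $h(\varepsilon,\cdot)\in C^1(U)$ for every $\varepsilon$. Suppose that $h(\varepsilon,x)\to0$ as $\varepsilon\to0$ for all $x$ in a comeagre set $\Omega\subset U$. Then each partial derivative $\partial_{x_i}h(\varepsilon,x)$ tends to $0$ for all $x$ in a comeagre subset of $U$.
\end{lemma}

\begin{proof}
The derivative is definable, so it has a limit in $[-\infty,\infty]$ for every $x$. If the limit is not zero, then $x$ belongs to one of the sets
\[
E_m^\pm=\{x\in U\mid\pm\partial_{x_i}h(\varepsilon,x)\ge1/m\text{ for all }\varepsilon\in(0,1/m)\},\qquad m\in\N.
\]
These sets are closed in $U$. Suppose that one of them contains an open ball. By Baire's theorem, for small $s>0$ there is $x$ such that both $x$ and $x+se_i$ lie in that ball and in $\Omega$. Integrating along the segment gives $|h(\varepsilon,x+se_i)-h(\varepsilon,x)|\ge s/m$ for all $\varepsilon<1/m$. This is impossible, since both terms tend to $0$. Hence all the sets $E_m^\pm$ are nowhere dense.
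\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}(ii)]
Suppose that networks with at most $M$ weights achieve arbitrarily small errors on $\B_{n,\kappa}$. Since numbers of weights are integers, it suffices to prove that $M\ge\lfloor n/2\rfloor^\omega$.

\textbf{Step 1:} A definable family of networks.
Deleting the hidden units without a nonzero outgoing weight leaves at most $M$ hidden units. For small errors the realization is not constant, so no layer becomes empty. There are finitely many such architectures, that is, choices of the widths and of $\varrho$ or the identity at each unit. One of them therefore achieves arbitrarily small errors.

Let $R_\theta$ be its realization with coefficients $\theta$. The set of $\theta$ for which $R_\theta$ has error at most $\varepsilon$ on $\B_{n,\kappa}$ is nonempty, and these sets form a definable family. Choose a definable selection $\theta(\varepsilon)$ for $\varepsilon\in(0,1)$.

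\textbf{Step 2:} Convergence of the second derivatives at one point.
Apply Lemma \ref{lm:derivative} to each entry of $R_{\theta(\varepsilon)}(A)-A^{-1}$ on the interior of $\B_{n,\kappa}$, and then to each of its first partial derivatives. A finite intersection of comeagre sets is nonempty. Hence there is an invertible $A_0$ at which the second derivative of $R_{\theta(\varepsilon)}$ converges to that of the inverse, namely
\begin{equation}\label{eq:hessian}
(X,Y)\longmapsto A_0^{-1}XA_0^{-1}YA_0^{-1}+A_0^{-1}YA_0^{-1}XA_0^{-1}.
\end{equation}

\textbf{Step 3:} The rank of the second derivative of a network.
Let $z_v$ be the argument of a hidden unit $v$, as a function of $A$, and let $\alpha_v$ be its activation function. The chain rule gives
\[
\mathrm d^2(\alpha_v\circ z_v)(X,Y)=\alpha_v''(z_v)\,\mathrm dz_v(X)\,\mathrm dz_v(Y)+\alpha_v'(z_v)\,\mathrm d^2z_v(X,Y).
\]
By induction on the layers, the second derivative at $A_0$ of every output coordinate is a linear combination of the forms $\mathrm dz_v(X)\,\mathrm dz_v(Y)$, of which there are at most $M$. Thus \eqref{eq:hessian} is a limit of bilinear maps of rank at most $M$.

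\textbf{Step 4:} Extraction of a matrix product.
This property is preserved by linear substitutions in the inputs and in the output. Substituting $X=A_0X'$ and $Y=A_0Y'$, and multiplying by $A_0$ on the right, turns \eqref{eq:hessian} into $X'Y'+Y'X'$. Let $m=\lfloor n/2\rfloor$. Using $m\times m$ blocks, take $X'$ supported on block $(1,1)$ and $Y'$ supported on block $(1,2)$. Then $Y'X'=0$, and block $(1,2)$ of $X'Y'$ is the product of two arbitrary $m\times m$ matrices. Lemma \ref{lm:bini} gives $M\ge m^\omega$.
\end{proof}

\end{document}
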